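# Superexponential extension complexity of ordering polytopes for routing and spectrum allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DR-AOV formulation of the *routing and spectrum allocation (RSA) problem* encodes the spectrum by first-slot and ordering variables. So does its relaxation $RP$, studied by Bertero, Kerivin, Marenco and Wagler. We determine the worst-case size of a smallest exact linear description of these polytopes, auxiliary variables allowed, up to a constant factor in the exponent. For $n$ demands of volume at most $W$, with $n$ and $W$ large and at least $W$ slots, this size is $\min\{n,W\}^{\Theta(n)}$ for $RP$, whereas $2^{O(n)}$ suffices when all volumes are equal. For RSA itself, on any tree with $m$ links and no node of degree two, and for $W\ge n^2$, it is $2^{\Theta(n+\min\{m\log W,\ n\log m,\ n\log n\})}$. In the same range of $W$, this formula also holds for the disjunctive job shop polytope with $n$ operations and $m$ machines. These bounds need no complexity assumption.

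*Keywords:* routing and spectrum allocation; integer programming; extended formulations; job shop scheduling

An instance of the *routing and spectrum allocation (RSA) problem* has three ingredients: (i) a digraph $G$, (ii) a set $D$ of demands, each demand $i$ having a source, a target and a positive integer volume $v(i)$, and (iii) a number $\bar s$ of slots, which we label $0,\dots,\bar s-1$. Every demand must receive a path from its source to its target and a *channel* $[\ell_i,\ell_i+v(i))$ of consecutive slots. Demands whose paths share an arc must receive disjoint channels.

The DR-AOV formulation [2] uses the first slots $\ell_i$, routing variables, and binary variables $x_{ij}$ that order the channels. Bertero, Kerivin, Marenco and Wagler [1] dropped the routing variables and studied the convex hull $RP(D,\bar s)$ of the integer points $(\ell,\mathbf x)$, with $\mathbf x$ binary, that satisfy

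$$\ell_i+v(i)\le \ell_j+\bar s\,(1-x_{ij})\qquad \forall i,j\in D,\ i\ne j, \tag{1}$$

$$x_{ij}+x_{ji}\le 1\qquad \forall i,j\in D,\ i\ne j, \tag{2}$$

$$0\le \ell_i\le \bar s-v(i)\qquad \forall i\in D. \tag{3}$$

(In [1] the coefficient $\bar s$ in (1) is printed as $\bar s-v(i)$, which excludes some valid assignments. Our lower bound holds for both versions.) They found facet-inducing telescopic and cycle inequalities, and asked for further families. Here we ask how large a complete description has to be.

Counting facets does not answer this question. There are at least $(|D|-1)!$ cycle inequalities, yet polynomially many shortest-path potentials enforce them all. The appropriate measure is the *extension complexity* $\operatorname{xc}(Q)$, the least number of inequalities in a linear system whose solution set projects onto the polytope $Q$ [3].

The best lower bound we know of from earlier work is $2^{\Omega(n)}$ for $n$ demands. Unit demands on a single arc give the linear ordering polytope on $n$ elements. That polytope has the Boolean quadric polytope on $\lfloor n/2\rfloor$ variables as a face [6], whose extension complexity is $2^{\Omega(n)}$ [4, 5]. For stable set polytopes of explicit $N$-node graphs, the bound $2^{\Omega(N/\log N)}$ of [7] was recently raised to $2^{\Omega(N)}$ in the preprint [8].

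The closest superexponential result is due to Socała [9]. Assuming the Exponential Time Hypothesis, he excluded $2^{o(n\log n)}$-time algorithms for channel assignment. In that problem every pair of vertices has its own separation, and his separations are exponentially large. In RSA each demand carries a single volume.

Logarithms are in base 2, and implied constants are absolute unless stated otherwise.

**Theorem 1.** *Let $n$ and $W$ be sufficiently large and let $\bar s\ge W$. The maximum of $\operatorname{xc}(RP(D,\bar s))$ over all sets $D$ of at most $n$ demands of volume at most $W$ is*
$$\min\{n,W\}^{\Theta(n)}.$$
*If all volumes are equal, then $\operatorname{xc}(RP(D,\bar s))\le 2^{O(n)}$.*

Let $G$ be a *tree network*, that is, a tree in which each link consists of two opposite arcs. Routes are then unique, so the routing variables are constant. We define $P(G,D,\bar s)$ to be the convex hull of the points $(\ell,\mathbf x)$ given by the solutions of RSA, where $x_{ij}=1$ exactly when $i$ and $j$ share an arc and the channel of $i$ comes first.

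**Theorem 2.** *Let $G$ be any tree network with $m\ge1$ links and no node of degree two. Let $n$ be sufficiently large and let $W\ge n^2$. The maximum of $\log\operatorname{xc}(P(G,D,\bar s))$ over all $\bar s$ and all sets $D$ of at most $n$ demands of volume at most $W$ is*
$$\Theta\big(n+\min\{m\log W,\ n\log m,\ n\log n\}\big). \tag{4}$$
*The lower bound is attained with $\bar s\le W$.*

In a *job shop*, each operation $i$ has a machine and a positive integer duration $v(i)$. The operations are partitioned into jobs, and those of each job must be processed in a prescribed order. We define the *job shop polytope* to be the convex hull of the points $(\ell,\mathbf x)$, where $\ell$ gives the integer start times of a feasible schedule with horizon $\bar s$, and $\mathbf x$ records the order of the operations on each machine. These are the variables of Manne's formulation [10].

**Theorem 3.** *Let $m\ge 1$, let $n$ be sufficiently large and let $W\ge n^2$. Over all job shops with at most $n$ operations, at most $m$ machines and durations at most $W$, the maximum of $\log\operatorname{xc}$ of the job shop polytope is (4). The lower bound is attained with at most three operations per job.*

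In particular, already for $\bar s=W=n$, no system of size $2^{O(n)}$ can complete the inequalities of [1] to a description of $RP$ in general. The same obstruction affects RSA on stars and on binary trees with $n$ links and $n^2$ slots. The statements are asymptotic, and our constants are very poor.

The lower bounds store $\Theta(\log w)$ bits per demand, by letting groups of up to $w$ demands permute. Long demands copy these permutations between distant parts of the spectrum, and the ordering variables read products of the stored bits.

Several ingredients have precedents. Copying a permutation through distance constraints appears in [9], and paying for a multiset of labels in order to work with bijections appears in [11]. Lemma 5 adapts the parity argument of [7], which goes back to [12], and uses the information method of [13, 14]. The upper bounds use a sweep like those for channel assignment [15].

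We use two standard facts [3, 4]. First, taking faces and affine images does not increase $\operatorname{xc}$. Second, if a matrix lists the values, at points of $Q$, of affine functions that are nonnegative on $Q$, then its nonnegative rank is at most $\operatorname{xc}(Q)+1$. Here the *nonnegative rank* is the least number of nonnegative rank-one matrices that sum to the matrix.

We begin with the upper bounds, treating operations as demands.

**Lemma 4.** *Let $Q$ be one of the three polytopes above, with $n$ demands of volume at most $W$. Suppose that in every feasible solution each slot lies in at most $\omega\le n$ channels. Then*
$$\log\operatorname{xc}(Q)=O\big(n+\min\{\omega\log W,\ n\log(\omega+1)\}\big).$$
*If all volumes are equal, then $\log \operatorname{xc}(Q)=O(n)$.*

*Proof.* Given a vertex $(\ell,\mathbf x)$ of $Q$, list the demands by nondecreasing first slot, breaking ties by index. The *state* after listing $j$ is $(S,j,A,\ell|_A)$. Here $S$ is the set of listed demands and $A=\{i\in S:\ell_i+v(i)>\ell_j\}$, so $|A|\le\omega$.

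Form an acyclic digraph on an empty initial state and all the states that arise from vertices. Join two states whenever they are consecutive for some vertex. Label the arc with the values $\ell_j$ and $(x_{ij})_i$ of the newly listed demand $j$, using parallel arcs for different labels.

Consider any path from the initial state to a state with $S=D$, and read $(\ell,\mathbf x)$ from its labels. By induction along the path, first slots are nondecreasing and every state is correct for this $\ell$. When $j$ is listed, the demands that end by $\ell_j$ are therefore those of $S\setminus A$, and the listed demands that overlap $j$ are those of $A$. The constraints on $j$ and on $(x_{ij})_i$ hold, because they hold at the vertex that produced the arc.

So every such path gives a feasible point, and every vertex comes from a path. Hence $Q$ is a linear image of the unit flow polytope of the digraph. If there are $Z$ states, then $\operatorname{xc}(Q)\le 2^nZ^2$.

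There are at most $n3^n$ triples $(S,j,A)$. It remains to count the vectors $\ell|_A$ for a fixed triple.

Given a vertex, form a graph on the $2n+2$ endpoints of the channels and of $[0,\bar s)$. Join the two ends of each of these $n+1$ intervals, and join any two endpoints with the same coordinate. This graph is connected. Otherwise a component avoiding the ends of the spectrum could be shifted by $+1$ and by $-1$ without changing $\mathbf x$, and the point would not be a vertex. We obtain three counts.

- Every first slot is within $nW$ of $0$ or of $\bar s$, and all first slots in $A$ lie in $(\ell_j-W,\ell_j]$. So there are at most $4nW^{\omega}$ vectors.
- Take a spanning tree rooted at the lower end of the spectrum, and order $A$ by the depth-first order of its left endpoints. Each of the $n+1$ interval edges contributes its length, with a fixed sign, to the first slots of a consecutive (possibly empty) set of members of $A$. So there are at most $\omega!\,(\omega+1)^{2n+2}$ vectors.
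- If all volumes equal $v$, every first slot has the form $tv$ or $\bar s-tv$ with $0\le t\le n$. At most two such values lie in $(\ell_j-v,\ell_j]$. So there are at most $(2n+2)2^n$ vectors. ∎

Taking $\omega=n$, $\omega=\min\{n,2m\}$ and $\omega=\min\{n,m\}$ gives all the upper bounds in Theorems 1, 2 and 3, respectively. We now turn to the lower bounds.

Let $\Gamma(q,\nu)$ be the multigraph on $\{0,\dots,q-1\}$ with $\nu$ parallel edges between every two distinct nodes. We define a function of an edge set $Y$ to be *local* if it is a constant plus a sum of terms, each depending only on the membership in $Y$ of one edge, or of two edges with a common end.

For edge sets $X,Y$ and a vector $c\in\{0,\dots,q\nu\}^q$ with odd sum, let

$$M_{(X,c),Y}=\sum_{p=0}^{q-1}\big(c_p-\deg_{X\cup Y}(p)\big)^2-1. \tag{5}$$

Degrees have an even sum, so $M\ge0$. Expanding the squares shows that every row of $M$ is a local function of $Y$.

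**Lemma 5.** *For $q\ge5$, the nonnegative rank $r$ of $M$ satisfies $\ln r\ge 10^{-5}\,\nu\binom{q-3}{2}$.*

*Proof.* Write $M_{(X,c),Y}=\sum_{j=1}^r\alpha_j(X,c)\beta_j(Y)$ with nonnegative factors. A *pattern* $d$ gives each edge a value in $\{0,1,2\}$. Given $d$ and independent fair bits $\xi_g$, define random sets $X$ and $Y$ as follows:

- if $d(g)=0$, then $g$ is in neither set;
- if $d(g)=1$, then $g\in X$, and $g\in Y$ exactly when $\xi_g=1$;
- if $d(g)=2$, then $g\in Y$, and $g\in X$ exactly when $\xi_g=1$.

The sets $X$ and $Y$ are independent, and $X\cup Y$ is determined by $d$.

For a set $T$ of three nodes, let $c=\deg_{X\cup Y}+\mathbf 1_T$. The entry (5) is then $2$, so we can draw an index $J$ that equals $j$ with probability $\alpha_j(X,c)\beta_j(Y)/2$. Put
$$\delta(d,T,g)=\sum_j\big|\Pr(J=j\mid\xi_g=1)-\Pr(J=j\mid \xi_g=0)\big|.$$
By Pinsker's inequality, the mutual information $I(J;\xi_g)$, in nats, is at least $\delta(d,T,g)^2/8$. The bits are independent, so $\sum_gI(J;\xi_g)\le I(J;\xi)\le\ln r$. Thus, for every $d$ and $T$,

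$$\sum_g\delta(d,T,g)^2\le 8\ln r. \tag{6}$$

Fix a cycle $F$ of length five with node set $U$, and fix a pattern outside $F$. For $g\in F$ and $\theta\in\{1,2\}$, let $d^{g,\theta}$ extend this pattern by the value $\theta$ on $g$ and by $0$ on the rest of $F$. Let $T_g$ consist of the three nodes of $U$ that are not ends of $g$. All ten choices $(d^{g,\theta},T_g)$ give the same vector $c$.

Let $X_0,Y_0$ be the parts of $X,Y$ outside $F$, and set
$$a_j=\mathbb E\,\alpha_j(X_0,c),\quad a_j^g=\mathbb E\,\alpha_j(X_0\cup\{g\},c),\quad b_j=\mathbb E\,\beta_j(Y_0),\quad b_j^g=\mathbb E\,\beta_j(Y_0\cup\{g\}).$$
By independence and (5), we have $\sum_ja_jb_j=4$ and $\sum_ja_j^gb_j^g=2$. We also have $\sum_ja_j^gb_j^{g'}=0$ whenever $g,g'\in F$ have no common end. Any three edges of $F$ include two such edges. Hence each $j$ satisfies $a_j^gb_j^g>0$ for at most two edges $g\in F$.

For $s,t\ge0$ we have $st\ge1-|1-s|-|1-t|$. So whenever $a_j^gb_j^g>0$,
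$$a_jb_j\ \ge\ a_j^gb_j^g-|a_j^gb_j^g-a_j^gb_j|-|a_j^gb_j^g-a_jb_j^g|.$$
Summed over all $j$, the two absolute values equal $2\delta(d^{g,1},T_g,g)$ and $2\delta(d^{g,2},T_g,g)$. Summing the inequality over the pairs $(j,g)$ with $a_j^gb_j^g>0$ therefore gives
$$8\ge10-2\sum_{g,\theta}\delta(d^{g,\theta},T_g,g).$$
By the Cauchy–Schwarz inequality, $\sum_{g,\theta}\delta(d^{g,\theta},T_g,g)^2\ge1/10$.

Now choose $F$ uniformly, $g\in F$ uniformly, and an independent uniform pattern $d$. The last bound gives $\mathbb E\,\delta(d,T_g,g)^2\ge 1/(5\cdot3^5\cdot10)$. By symmetry, given $d$ and the set $T_g$, the edge $g$ is uniform among the $\nu\binom{q-3}2$ edges avoiding that set. Comparing with (6) yields $\ln r\ge\nu\binom{q-3}2/97200$. ∎

Next we encode edge sets by permutations. Let $w=2^h\ge4$, $q=w^2$ and $\mu\ge1$. Arrange the *cells* $0,\dots,q-1$ in a square, with $p$ in row $\lfloor p/w\rfloor$ and column $p\bmod w$. A *pair* $e=(e^1,e^2)$ consists of two cells $e^1<e^2$.

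We partition the pairs in two ways:

- two pairs are in the same *horizontal line* if they agree in the difference $e^2-e^1$, in the row of $e^1$ and in the row of $e^2$;
- two pairs are in the same *vertical line* if they agree in the difference and in the column of $e^1$, hence also in that of $e^2$.

There are at most $2w^3$ horizontal lines and $w^3$ vertical lines, each with at most $w$ pairs. We write $\Delta_L$ for the common difference of a line $L$. A row meets a column in one cell, and a pair in a given line is determined by either of its cells. This gives the following property.

(∗) *For a horizontal line $L$, a vertical line $L'$ and $a,a'\in\{1,2\}$, there is at most one $(e,e')\in L\times L'$ with $e^a=(e')^{a'}$.*

For every line $L$ and every $k\in\{0,\dots,\mu-1\}$, create a *pool* $(L,k)$ of $|L|$ *tokens*. There are $\mu q(q-1)$ tokens in all. A *placement* $\pi$ maps each pool $(L,k)$ bijectively onto $L$.

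For a horizontal token $\tau$, a vertical token $\tau'$ and $a,a'\in\{1,2\}$, let $\kappa_{\tau a\tau'a'}(\pi)$ be $1$ if $\pi(\tau)^a=\pi(\tau')^{a'}$, and $0$ otherwise. Let $\mathcal K$ be the convex hull of the vectors $\kappa(\pi)$, and let $\mathcal K^{\uparrow}$ be its sum with the nonnegative orthant. We say that a polytope *captures the placements* if an affine image of one of its faces contains $\mathcal K$ and is contained in $\mathcal K^{\uparrow}$.

**Lemma 6.** *Suppose that $Q$ captures the placements. Then every matrix whose rows are nonnegative local functions on $\Gamma(q,\mu h)$ has nonnegative rank at most $2^{4\mu w^4}(\operatorname{xc}(Q)+1)$. Consequently, for $w$ above an absolute constant,*
$$\log\operatorname{xc}(Q)\ge10^{-6}\,\mu w^4\log w. \tag{7}$$

*Proof.* Split the $\mu h$ edges joining the cells of each pair $e$ into *registers* $(e,k)$, $0\le k<\mu$, of $h$ edges each. An edge set is then an assignment $\sigma$ of a word in $\{0,1\}^h$ to every register. A row of the matrix can be written as $\Psi(\sigma,\sigma)$, where
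$$\Psi(\sigma,\sigma')=c_0+\sum_{(f,f')}\varphi_{ff'}\big(\sigma(f),\sigma'(f')\big).$$
The sum runs over the registers $f,f'$ whose pairs share a cell, including $f=f'$.

By adjusting $c_0$, we may assume that every $\varphi_{ff'}$ is nonnegative. The values of $\varphi_{ff}$ on two different words do not affect the row, and we set them to $|c_0|$. Then $\Psi(\sigma,\sigma')\ge0$ for all $\sigma$ and $\sigma'$.

Fix a labeling $\lambda$ of the tokens by words. A placement puts one horizontal token and one vertical token on each register $(e,k)$, taken from the pools with index $k$. Their labels define assignments $\sigma$ and $\sigma'$, respectively.

Consider registers $f=(e,k)$ and $f'=(e',k')$ whose pairs share a cell, and choose $a,a'$ with $e^a=(e')^{a'}$. Let $B$ be the horizontal pool serving $f$, and $B'$ the vertical pool serving $f'$. By (∗),
$$\varphi_{ff'}\big(\sigma(f),\sigma'(f')\big)=\sum_{\tau\in B,\ \tau'\in B'}\varphi_{ff'}\big(\lambda(\tau),\lambda(\tau')\big)\,\kappa_{\tau a\tau'a'}(\pi).$$
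So $\Psi$ is an affine function of $\kappa(\pi)$ with nonnegative linear coefficients. It is nonnegative on $\mathcal K$, hence on $\mathcal K^\uparrow$. It follows that the columns $\sigma$ obtainable from $\lambda$ with $\sigma'=\sigma$ form a submatrix of nonnegative rank at most $\operatorname{xc}(Q)+1$.

Every $\sigma$ is obtainable from some labeling, and only the multiset of labels in each pool matters. A pool $(L,k)$ admits at most $2^{|L|+w}$ multisets. Thus at most $2^{\mu w^4+3\mu w^3\cdot w}=2^{4\mu w^4}$ submatrices cover all the columns, which proves the first claim. Applying it to the matrix of Lemma 5, with $\nu=\mu h$ and $\binom{q-3}2\ge w^4/4$, gives (7). ∎

It remains to capture the placements with $O(\mu w^4)$ demands. We say that $j$ *abuts* $i$ if $x_{ij}=1$ and $\ell_j=\ell_i+v(i)$. This condition selects a face, since $\ell_j\ge\ell_i+v(i)$ is valid on the face $x_{ij}=1$.

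*Proof of Theorem 1.* Take unit demands $u_0,\dots,u_{2q}$. For each token $\tau$ of a line $L$, take two unit demands $\tau^1,\tau^2$ and a *rod* of volume $2\Delta_L-1$. This makes at most $3\mu w^4$ demands, each of volume at most $2q$. Consider the face of $RP(D,\bar s)$ on which

- $\ell_{u_0}=0$ and each $u_{t+1}$ abuts $u_t$;
- for every token $\tau$, its rod abuts $\tau^1$, the demand $\tau^2$ abuts the rod, and $x_{\tau^2u_{2q}}=1$;
- constraint (2) is tight for $\tau^1$ and $u_t$ whenever $t\notin\{2e^1:e\in L\}$, where $L$ is the line of $\tau$;
- constraint (2) is tight for $\tau^1$ and $\tilde\tau^1$ whenever $\tau\ne\tilde\tau$ belong to the same pool.

At an integer point of this face, $u_t$ occupies slot $t$. The first demands of the tokens of a pool $(L,k)$ therefore occupy the slots $2e^1$, $e\in L$, bijectively. So there is a placement $\pi$ with $\ell_{\tau^a}=2\pi(\tau)^a$ for all $\tau$ and $a$. For $i=\tau^a$ and $j=(\tau')^{a'}$, we get
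$$1-x_{ij}-x_{ji}\ \ge\ \kappa_{\tau a\tau'a'}(\pi).$$

Conversely, given a placement, use these first slots and set $x_{ij}=1$ exactly when $\ell_i+v(i)\le\ell_j$. If $\bar s\ge4q+1$, this is a point of the face at which all the displayed inequalities are tight. Hence $RP(D,\bar s)$ captures the placements.

These points satisfy $\ell_i+2v(i)\le4q+1\le\bar s$. They therefore also belong to the smaller polytope defined by the version of (1) printed in [1], which captures the placements as well.

Let $w$ be the largest power of two with $5w^4\le\min\{n,W\}$, and let $\mu=\lfloor n/(3w^4)\rfloor$. There are at most $n$ demands, and $4q+1\le W\le\bar s$. Since $\mu w^4\ge n/6$, inequality (7) gives $\log\operatorname{xc}=\Omega(n\log\min\{n,W\})$. ∎

That construction has one rod per token, and $\Omega(\mu w^4)$ rods overlap in the spectrum. A network with few links cannot carry them all. In the next proof, a single rod transmits the identities of $\mu$ tokens through the sum of their volumes.

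*Proof of Theorem 2.* Let $w\ge64$, and put
$$K=12w^3,\qquad H=2Kw^{\mu+1},\qquad \bar s=2qH\le w^{8\mu}.$$
We call $[fH,(f+1)H)$ *frame* $f$. For a line $L$, let $e_1,\dots,e_{|L|}$ be its pairs in increasing order.

We use at most $2w^4$ distinct leaves of $G$. One is the *hub*. Each line $L$ has four leaves $(L,a,\epsilon)$, with $a\in\{1,2\}$ and $\epsilon\in\{0,1\}$, which we call *tracks*. It also has a leaf $(L,t)$ for each $1\le t<|L|$. The tracks receive distinct numbers in $\{1,\dots,K\}$.

A *block* of length $b$ on a track consists of two demands. Its *head* has volume $1$ and goes from the track to the hub. Its *tail* has volume $b-1$ and uses only the arc leaving the track. A *filler* is a single demand routed like a tail. The track $(L,a,\epsilon)$, with number $\rho$, carries

- an initial filler of volume $(2e_1^a+\epsilon)H+\rho$;
- a block of length $Kiw^k$ for the $i$-th token of the pool $(L,k)$, where $1\le i\le|L|$ and $0\le k<\mu$;
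- a *separator* block of length $2(e_{t+1}^a-e_t^a)H$ for each $1\le t<|L|$;
- a final filler that brings the total volume to $\bar s$.

The token blocks of a track have total length at most $H/2$, and $\rho<H/2$. So the final filler has positive volume.

We make one change to the routes: when $\epsilon=0$, the head of the $t$-th separator goes to the leaf $(L,t)$ instead of the hub. We also add a *rod* that uses only the arc entering $(L,t)$. Its volume is $2\Delta_LH+\rho_2-\rho_1-1$, where $\rho_a$ is the number of the track $(L,a,0)$. In total there are at most $8\mu q^2+9q^2\le17\mu w^4$ demands.

We now select a face in three steps.

First, require that every initial filler starts at $0$, that every final filler ends at $\bar s$, that every tail abuts its head, and that the separators of each track appear in their natural order. The arc leaving a track is completely filled, so the separators divide the token blocks into consecutive *bins* $1,\dots,|L|$. If $\Sigma_t$ is the total length of the first $t$ bins, then bin $t$ ends at

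$$(2e_t^a+\epsilon)H+\rho+\Sigma_t. \tag{8}$$

Hence bin $t$ lies in frame $2e_t^a+\epsilon$. We call $e_t^a$ the cell of this bin.

Second, let $\tau^{a\epsilon}$ denote the head of the block of $\tau$ on the track $(L,a,\epsilon)$. All token heads share the arc entering the hub, so $\mathbf x$ records their order. Write $x(i,j)$ for $x_{ij}$. If $\tau^{a0}$ lies in a bin with cell $p$, and $(\tau')^{a'1}$ lies in a bin with cell $p'$, then $x(\tau^{a0},(\tau')^{a'1})=1$ exactly when $p\le p'$.

Require $x(\tau^{a0},\tau^{a1})=1$ for all $\tau$ and $a$. The cells of these two heads are then the lower and upper ends of a closed interval $I(\tau,a)$. The function

$$x\big(\tau^{a0},(\tau')^{a'1}\big)+x\big((\tau')^{a'0},\tau^{a1}\big)-1 \tag{9}$$

equals $1$ if $I(\tau,a)$ meets $I(\tau',a')$, and $0$ otherwise. It is thus nonnegative on the current face. We require it to vanish whenever $\tau\ne\tau'$ are in the same pool and $a=a'$.

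For each $a$, the $|L|$ intervals of a pool are now pairwise disjoint, and their ends lie in a set of $|L|$ cells. So each interval is a single cell. Every bin therefore holds exactly one token from each pool of $L$, and the tracks $(L,a,0)$ and $(L,a,1)$ distribute their tokens identically.

Third, at each leaf $(L,t)$, require the rod to abut the separator head coming from $(L,1,0)$, and the head coming from $(L,2,0)$ to abut the rod. By (8), this says that $\Sigma_t$ is the same on both tracks. Since $\Sigma_{|L|}$ is also the same, corresponding bins have equal lengths.

The length of a bin is $K\sum_k i_kw^k$, where $i_k\in\{1,\dots,w\}$ identifies its token from the pool $(L,k)$. This number determines all the $i_k$. Hence the four tracks of $L$ agree. Every integer point of the face thus defines a placement $\pi$, and (9) equals $\kappa_{\tau a\tau'a'}(\pi)$ for horizontal $\tau$ and vertical $\tau'$.

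Conversely, given a placement, fill the bins accordingly, in any order, and put each rod between its two heads. There is no overlap on an arc leaving a track or entering a leaf $(L,t)$. All other arcs carry only heads. Heads of one track occupy different slots. So do heads of different tracks, because every head of track number $\rho$ occupies a slot congruent to $\rho$ modulo $K$. We obtain a point of the face, so $P(G,D,\bar s)$ captures the placements.

To choose the parameters, put $m'=\min\{m,n\}$ and suppose first that $m'$ exceeds a large constant. Let $w$ be the largest power of two with $17w^4\le m'$, and let
$$\mu=\Big\lfloor\min\Big\{\frac{n}{17w^4},\ \frac{\log W}{8\log w}\Big\}\Big\rfloor .$$
Then $\mu\ge1$, because $w^8\le n^2\le W$. Since $G$ has no node of degree two, it has at least $m/2\ge2w^4$ leaves. The instance has at most $n$ demands, and $\bar s\le W$. By (7),
$$\log\operatorname{xc}=\Omega\big(\min\{n\log m',\ m'\log W\}\big)=\Omega\big(\min\{m\log W,\ n\log m,\ n\log n\}\big),$$
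where the last step uses $W\ge n$ in the case $m>n$.

Finally, $n$ unit demands on one arc with $\bar s=n$ give $\log\operatorname{xc}=\Omega(n)$, by the linear ordering bound recalled above. This supplies the first term of (4). It also covers the case of bounded $m'$, in which (4) is $\Theta(n)$. ∎

*Proof of Theorem 3.* Turn each leaf used in the previous proof into a machine. Replace each token block by a job with two operations: a unit operation on the hub, which serves as its head, followed by an operation of the full block length on the track. Forbidding any wait between the two selects a face.

Fillers, separator heads and separator tails become operations on their tracks. Each rod becomes an operation on its machine $(L,t)$, and it is the middle operation of a job formed with its two separator heads. Every remaining operation is a job by itself.

A token head now sits one slot earlier than before. It stays in the same frame because $\rho\ge1$, and heads of different tracks still have different residues modulo $K$. The same three steps therefore give a face that captures the placements, and the same parameters apply. A single machine gives the term $\Omega(n)$. ∎

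The constructions do not depend on the formulation being linear. Let $\operatorname{xc}_{\rm psd}$ denote semidefinite extension complexity. Exponential bounds on it for stable set polytopes are announced in [8]. We keep the precise form that we need as an explicit hypothesis, on which nothing above depends.

**Theorem 7.** *Assume that there are constants $\Lambda,\eta>0$ such that, for every large $N$, some $N$-node graph with degrees between $1$ and $\Lambda$ has a stable set polytope with $\operatorname{xc}_{\rm psd}\ge2^{\eta N}$. Then Theorems 1–3 hold for $\operatorname{xc}_{\rm psd}$, with constants depending on $\Lambda$ and $\eta$.*

*Proof.* The upper bounds are inherited from the linear case. For the lower bounds, $\operatorname{xc}_{\rm psd}$ agrees with the positive semidefinite rank of the slack matrix up to an additive constant, and our two standard facts have semidefinite analogues [4, 16]. This rank is subadditive over groups of columns, so the first claim of Lemma 6 carries over. We only need a replacement for Lemma 5.

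Let $\nu=\mu h$ with $w$ large, and take a graph from the hypothesis with $N=\lfloor\nu q^2/(100\Lambda^2)\rfloor$ nodes. Assign its nodes to cells one at a time, avoiding

- the cells that already hold at least $2N/q$ nodes;
- the cells of previously assigned neighbors;
- the cells already joined to a neighbor's cell by at least $\nu/4$ edges of the graph.

No cell ever holds more than $3N/q$ nodes. So at most $q/2+\Lambda+12\Lambda^2N/(q\nu)<q$ cells are excluded at each step. At the end, at most $\nu/4+\Lambda\le\nu/2$ edges of the graph join any two cells.

We can therefore give each edge of the graph two private edges of $\Gamma(q,\nu)$ between the cells of its ends. Their memberships in $Y$ serve as copies of the binary variables of those two ends. All copies of one variable are edges with a common end.

Take the slack of a facet of the stable set polytope, evaluated on one copy of each variable. Add a large penalty whenever two copies of a variable disagree, and whenever both copies belonging to an edge equal $1$. The result is a nonnegative local function that equals the slack on every encoded stable set.

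Lemma 6 now gives $\log\operatorname{xc}_{\rm psd}(Q)=\Omega(\mu w^4\log w)$ for large $w$, in place of (7). The term $\Omega(n)$ in (4) also survives, because a stable set polytope on $N$ nodes is a projection of a face of the Boolean quadric polytope on $N$ variables. ∎

Several questions remain open. Our tree instances need many leaves, and we do not know whether path networks admit descriptions of size $2^{O(n)}$. The instances also use many distinct volumes, so it would be useful to understand a bounded number of distinct volumes of unbounded size. Lastly, the lower bounds rely on the ordering variables, and they leave open the extension complexity of the projection onto the first slots alone.
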